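# SHARP RATE OF WEAK CONVERGENCE OF THE ONLINE GRADIENT METHOD WITH A PENALTY TERM FOR FEEDFORWARD NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract** *Shao, Wu and Li proved that the gradient of the error function tends to zero in penalized online training with learning rates of order $1/n$. We determine how fast it does so, for learning rates $\eta_n$ of order $n^{-\gamma}$ with any $0<\gamma\le1$. For every analytic sigmoid, every training set and every input order, the gradient in the $n$-th cycle is $o(n^{-\frac23\min\{\gamma,1-\gamma\}})$ if $\gamma<1$, and $o((\log n)^{-2/3})$ if $\gamma=1$. The same holds for $C^3$ sigmoids under a Łojasiewicz inequality. In that class the exponent is optimal for every $\gamma$, and for $\gamma\le1/2$ it is optimal already for the logistic function. Random inputs do better than the worst order: for analytic sigmoids and $\gamma\le1/3$ the gradient is almost surely $O(\eta_n)$, which is optimal, however degenerate the stationary points are.*

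**Key words** *Feedforward neural network, Online gradient algorithm, Penalty term, Stochastic input, Weak convergence, Convergence rate.*

**AMS subject classifications** 68T07, 90C26, 62L20

## 1 Introduction

The online gradient method trains a network on one example at a time, usually in an order that is redrawn in each cycle. A penalty term is often added to keep the weights small. The basic guarantee is weak convergence, which means that the gradient of the error function tends to zero along the whole weight sequence.

Shao, Wu and Li [1] proved weak convergence for a two-layer network and learning rates of order $1/n$, under a restriction on the initial rate; see [2] for an earlier related result. It is now known for nonsummable rates with summable cubes [3]. For bounded weights and sufficiently smooth error functions, it follows for all vanishing nonsummable rates from the ODE method and Sard's theorem [4].

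This paper concerns the speed of weak convergence. For strongly convex problems the gradient is of the order of the learning rate when that rate decays slowly [5]. For nonconvex problems, complexity bounds such as those of [6] control the smallest gradient met so far, but not the current one. The known bounds for the current gradient are recalled below.

We use the model of [1]. The network has $N$ input nodes, one output node, a sigmoid transfer function $\sigma$ and a weight $\omega\in\mathbb R^N$. Given examples $\{\xi^i,O^i\}_{i=1}^J\subset\mathbb R^N\times\mathbb R$ and $\lambda>0$, put
$$E=\sum_{i=1}^JE_i,\qquad E_i(\omega)=f_i(\omega\cdot\xi^i)+\frac\lambda2(\omega\cdot\xi^i)^2,\qquad f_i(t)=\frac12\big(O^i-\sigma(t)\big)^2.\tag{1.1}$$
Cycle $n$ uses a permutation $\pi_n$ of $\{1,\dots,J\}$:
$$\omega^{nJ+i}=\omega^{nJ+i-1}-\eta_n\nabla E_{\pi_n(i)}(\omega^{nJ+i-1}),\qquad i=1,\dots,J;\ n=0,1,\dots.\tag{1.2}$$
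Our main choice of learning rates is
$$\eta_n=\big(\eta_0^{-1/\gamma}+\beta n\big)^{-\gamma},\qquad 0<\gamma\le1,\tag{1.3}$$
with arbitrary $\eta_0,\beta>0$. The rule of [1] is the case $\gamma=1$. The first assumption below is that of [1], and the second is additional.

**Assumption 1** The functions $f_i,f_i',f_i''$ are bounded on $\mathbb R$.

**Assumption 2** $\sigma\in C^3$, and there are $\theta\in(\frac12,1)$, a finite set $V\subset\mathbb R$ and $C>0$ such that
$$\operatorname{dist}(E(\omega),V)^\theta\le C\|\nabla E(\omega)\|\tag{1.4}$$
on a set that contains $\omega^k$ for all large $k$.

If $\sigma$ is real analytic, every $\bar\omega$ has a neighborhood on which $|E-E(\bar\omega)|^\theta\le C\|\nabla E\|$ for some $\theta<1$ (Łojasiewicz [7]). A finite covering gives (1.4) on any closed ball, and Lemma 1 shows that the weights are bounded. Thus both assumptions hold for every training set when $\sigma$ is the logistic function, $\tanh$, $\arctan$ or $\operatorname{erf}$.

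The best bound we know under (1.4) is due to Qiu, Ma, Li and Milzarek [8, Theorem 4], who need only Lipschitz gradients. For $\frac13<\gamma<1$ it gives
$$\|\nabla E(\omega^{nJ})\|=O(n^{-r}),\qquad r=\tfrac12\min\Big\{3\gamma-1,\frac{1-\gamma}{2\theta-1}\Big\}.\tag{1.5}$$
For all $0<\gamma<1$ we obtain
$$r=\min\Big\{\theta,\frac23\Big\}\cdot\min\Big\{\frac\gamma\theta,\frac{1-\gamma}{2\theta-1}\Big\}.\tag{1.6}$$
This is strictly larger, because $\theta>\frac12$ and $\gamma/\theta$ is a convex combination of the two entries in (1.5). Since $\theta$ is rarely known, we also list the exponents that hold for every analytic sigmoid and every training set.

| Result | Input order | Range | Exponent $r$ |
|---|---|---|---|
| [8] | arbitrary | $\frac13<\gamma<1$ | $\frac12\min\{3\gamma-1,1-\gamma\}$ |
| Theorem 5 | arbitrary | $0<\gamma<1$ | $\frac23\min\{\gamma,1-\gamma\}$ |
| Theorem 7 | random | $0<\gamma<\frac12$ | $\min\{\gamma,\frac13\}$ |

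In (1.5) the bound for the gradient is the square root of the bound for the error values. The same square root occurs in Tadić's rates for stochastic gradient search [9]. It also occurs in the theorem of Tadić and Doucet [10] that a gradient bias of size $\eta$ leaves an asymptotic gradient $O(\eta^{1/2})$ for analytic functions. Lemma 4 replaces the square root by the power $2/3$, by following the weights either forward or backward in time according to the sign of a Hessian eigenvalue.

Several ingredients come from earlier work. The scaling between a gradient $g$ and a decrease $g^{3/2}$ is familiar from cubic regularization [11], where it is achieved by a second-order step. Lemma 3 is a Łojasiewicz argument of the kind used in [8–10]. The modified error function in Theorem 7 comes from the backward error analysis of Smith, Dherin, Barrett and De [12]. The estimate of its near-critical values follows ideas of Yomdin [13] and Kurdyka [14].

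Section 2 contains four lemmas, and Section 3 the convergence theorems. Section 4 gives examples showing that the rates are optimal. Norms are Euclidean, and $C,c$ denote positive constants that may change from line to line. Constants in asymptotic statements may depend on the run unless we say otherwise.

## 2 Preliminary lemmas

The component of $\omega^k$ orthogonal to all the inputs never changes and does not affect $E$. We may therefore suppose that the inputs span $\mathbb R^N$. Assumption 1 and $\sigma\in C^3$ are in force throughout.

Write $w_n=\omega^{nJ}$, $g_i=\nabla E_i$ and $H_i=\nabla^2E_i$. For a permutation $\pi$ put
$$b_\pi=\sum_{l<j}H_{\pi(j)}g_{\pi(l)},\qquad A_\pi=\frac12\sum_{l<j}\big(H_{\pi(j)}g_{\pi(l)}-H_{\pi(l)}g_{\pi(j)}\big),\qquad R=-\frac12\sum_{l<j}g_l\cdot g_j .$$
Then
$$b_\pi=A_\pi-\nabla R,\tag{2.1}$$
and reversing the order $\pi$ changes the sign of $A_\pi$.

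**Lemma 1** There are $\eta^*>0$ and a closed ball $B$, depending only on $\sigma$, $\lambda$ and the examples, with the following property. If $\sum\eta_n=\infty$ and $\eta_n\le\eta^*$ for large $n$, then $\omega^k\in B$ for large $k$.

**Proof** A step with input $\xi$ maps $\omega$ to $(I-\eta_n\lambda\xi\xi^T)\omega+O(\eta_n)$, uniformly in $\omega$. Hence
$$w_{n+1}=\Big(I-\eta_n\lambda\sum_i\xi^i(\xi^i)^T+O(\eta_n^2)\Big)w_n+O(\eta_n).$$
The matrix $\sum_i\xi^i(\xi^i)^T$ is positive definite, so $\|w_{n+1}\|\le(1-c\eta_n)\|w_n\|+C\eta_n$ for small $\eta_n$. This gives $\limsup\|w_n\|\le C/c$. The one-step formula then bounds the weights inside each cycle. ∎

**Lemma 2** Let $w_n$ lie in a fixed ball and let $\eta_n$ be small enough. Then, uniformly in $\pi_n$,
$$\|\omega^{nJ+i}-w_n\|\le C\eta_n,\qquad 0\le i\le J,\tag{2.2}$$
$$w_{n+1}=w_n-\eta_n\nabla E(w_n)+\eta_n^2b_{\pi_n}(w_n)+O(\eta_n^3).\tag{2.3}$$
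In particular, $w_{n+1}=w_n-\eta_n(\nabla E(w_n)+e_n)$ with $\|e_n\|^2\le C_0\eta_n^2$, and
$$E(w_{n+1})\le E(w_n)-\frac{\eta_n}2\big(\|\nabla E(w_n)\|^2-C_0\eta_n^2\big).\tag{2.4}$$

**Proof** The $g_i$ are locally bounded, which gives (2.2). They are locally Lipschitz, so
$$\omega^{nJ+j-1}=w_n-\eta_n\sum_{l<j}g_{\pi_n(l)}(w_n)+O(\eta_n^2).$$
Substitute this into the $C^2$ function $g_{\pi_n(j)}$, expand, and sum over $j$ to get (2.3). Once $1/\eta_n$ exceeds a local Lipschitz constant of $\nabla E$, Taylor's formula gives
$$E(w_{n+1})-E(w_n)\le-\eta_n\nabla E(w_n)\cdot(\nabla E(w_n)+e_n)+\frac{\eta_n}2\|\nabla E(w_n)+e_n\|^2.$$
The right side equals $-\frac{\eta_n}2(\|\nabla E(w_n)\|^2-\|e_n\|^2)$. ∎

We decrease $\eta^*$ so that Lemma 2 applies on $B$ whenever $\eta_n\le\eta^*$. For the rates (1.3) and $n\ge2$, define
$$D_n=\begin{cases}n^{-\min\{\gamma/\theta,\ (1-\gamma)/(2\theta-1)\}},&\gamma<1,\\ (\log n)^{-1/(2\theta-1)},&\gamma=1.\end{cases}$$
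In both cases
$$\eta_n\le CD_n^\theta,\qquad 0\le D_n-D_{n+1}\le C\eta_nD_n^{2\theta}.\tag{2.5}$$

**Lemma 3** Let Assumption 2 hold and let $\sum\eta_n=\infty$.

(1) If $\bar\eta>0$ is small enough and $\eta_n\le\bar\eta$ for large $n$, there is $v\in V$ such that $|E(w_n)-v|\le C\bar\eta^{1/\theta}$ for large $n$. Here $C$ depends only on $C_0$ and the constants in (1.4).

(2) For the rates (1.3), there is $E^*\in V$ with $E(w_n)-E^*=O(D_n)$.

**Proof** (1) We consider only large $n$. By (1.4) we can take $\delta=C\bar\eta^{1/\theta}$ so that $\operatorname{dist}(E(w_n),V)>\delta$ implies $\|\nabla E(w_n)\|^2\ge2C_0\bar\eta^2$. By (2.4), such a cycle lowers $E$ by at least $C_0\bar\eta^2\eta_n/2$. For small $\bar\eta$, no cycle raises $E$ by more than $C_0\bar\eta^3/2\le\delta$, and distinct points of $V$ are more than $3\delta$ apart.

Since $E\ge0$ and $\sum\eta_n=\infty$, some $v\in V$ satisfies $|E(w_n)-v|\le\delta$ infinitely often. By the preceding paragraph, $E(w_n)$ can never leave either of the half-lines $(-\infty,v+2\delta]$ and $(-\infty,v-\delta)$ after entering it. It must therefore stay in the first and avoid the second.

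(2) Letting $\bar\eta\to0$ in (1) shows that $E(w_n)$ tends to some $E^*\in V$. Put $u_n=E(w_n)-E^*$. For large $n$, (1.4) and (2.4) give
$$u_{n+1}\le u_n-\eta_n\big(c|u_n|^{2\theta}-C_0\eta_n^2\big).\tag{2.6}$$
If $u_n<0$ and the bracket is positive, both properties persist, because $\eta_n$ decreases. Then $u_n$ decreases forever and cannot tend to zero. Hence $u_n\ge-C\eta_n^{1/\theta}\ge-CD_n$.

Fix $n_0$ beyond which (2.6) holds and $D_n+C_0\eta_n^3\le2D_{n+1}$. Take $K\ge1$ large, with $u_{n_0}\le2KD_{n_0}$. If $u_n<KD_n$, then $u_{n+1}\le2KD_{n+1}$. If $u_n\ge KD_n$, then (2.5), (2.6) and $2\theta>1$ give
$$u_{n+1}\le u_n-(cK^{2\theta}-C)\eta_nD_n^{2\theta}\le u_n-2K(D_n-D_{n+1}).$$
By induction, $u_n\le2KD_n$ for all $n\ge n_0$. ∎

The next lemma is the main tool. It shows that a large gradient persists for a long stretch on at least one side of the cycle in which it occurs.

**Lemma 4** Let $p\le n\le q$, and suppose that $w_j,w_{j+1}\in B$ and $\eta_j\le\bar\eta\le\eta^*$ for $p\le j\le q$. Suppose that $\sum_{j=p}^n\eta_j$ and $\sum_{j=n}^q\eta_j$ are both at least $T>0$. Suppose also that, for some $\Delta>0$,
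$$\sum_{j\in I}\eta_j\big(\|\nabla E(w_j)\|^2-C_1\bar\eta^2\big)\le\Delta\tag{2.7}$$
for every interval of integers $I\subset[p,q]$. Then
$$\|\nabla E(w_n)\|\le C\Big(\bar\eta+\Delta^{2/3}+\sqrt{\Delta/T}\Big),\tag{2.8}$$
where $C$ depends only on $C_1$, $B$ and the functions $E_i$.

**Proof** The matrix $\nabla^2E(w_n)$ has an orthonormal eigenbasis. So it has a unit eigenvector $v$, with eigenvalue $\mu$, such that
$$g:=v\cdot\nabla E(w_n)\ge\|\nabla E(w_n)\|/\sqrt N.$$
We may suppose that $g\ge C_2\bar\eta$ for a large constant $C_2$, since otherwise (2.8) holds. In particular, $\|e_j\|\le g/4$ and $\|\nabla E(w_{j+1})-\nabla E(w_j)\|\le g/4$ for $p\le j\le q$.

Let $M>0$ be a Lipschitz constant of $\nabla^2E$ on $B$. Put $r=\sqrt{g/M}$ and $s_j=v\cdot(w_j-w_n)$. Taylor's formula gives
$$v\cdot\nabla E(w_j)\ge\frac g2+\mu s_j\qquad\text{if }\|w_j-w_n\|\le r.\tag{2.9}$$

*Case $\mu\le0$.* Let $I$ be the longest interval in $[n,q]$ that starts at $n$ and on which $\|w_j-w_n\|\le r$. If $j\in I$ and $s_j\le0$, then $v\cdot\nabla E(w_j)\ge g/2$ by (2.9), and
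$$s_{j+1}=s_j-\eta_j\,v\cdot(\nabla E(w_j)+e_j)\le0.$$
Since $s_n=0$, induction gives $\|\nabla E(w_j)\|\ge g/2$ on $I$.

*Case $\mu>0$.* Go backward from $n$, and stop at the first index $l$ with $\|w_l-w_n\|>r$, or at $l=p$ if there is none. Let $I=[l,n]$. If $l\le j<n$ and $s_{j+1}\ge0$, then $v\cdot\nabla E(w_{j+1})\ge g/2$ by (2.9). Hence $v\cdot\nabla E(w_j)\ge g/4$, and
$$s_j=s_{j+1}+\eta_j\,v\cdot(\nabla E(w_j)+e_j)\ge0.$$
Backward induction gives $\|\nabla E(w_j)\|\ge g/4$ on $I$.

In both cases, if $C_2$ is large, (2.7) implies $\sum_{j\in I}\eta_j\|\nabla E(w_j)\|^2\le2\Delta$. If $I$ is all of $[n,q]$ in the first case, or all of $[p,n]$ in the second, we get $g^2T/16\le2\Delta$. Otherwise the steps indexed by $I$ cover a distance greater than $r$, so
$$\sqrt{g/M}\le\sum_{j\in I}2\eta_j\|\nabla E(w_j)\|\le\frac8g\sum_{j\in I}\eta_j\|\nabla E(w_j)\|^2\le\frac{16\Delta}g.$$
Either alternative gives (2.8). ∎

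## 3 Main results

We begin with a bound that holds for every input order.

**Theorem 5 (Rate of weak convergence)** Let Assumptions 1 and 2 hold, and let $\eta_n$ be given by (1.3). For any initial weight and any permutations $\pi_n$,
$$\max_{0\le i\le J}\|\nabla E(\omega^{nJ+i})\|=O\big(D_n^{\min\{\theta,2/3\}}\big).\tag{3.1}$$
In particular, whatever the value of $\theta$, the left side is
$$o\big(n^{-\frac23\min\{\gamma,1-\gamma\}}\big)\quad\text{if }\gamma<1,\qquad o\big((\log n)^{-2/3}\big)\quad\text{if }\gamma=1.\tag{3.2}$$

**Proof** Apply Lemma 4 with $\bar\eta=\eta_p$ and the following choices:

- if $\gamma<1$, take $p=\lceil n/2\rceil$, $q=2n$ and $T=cn^{1-\gamma}$;
- if $\gamma=1$, take $p=\lceil\sqrt n\rceil$, $q=n^2$ and $T=c\log n$.

In both cases $D_p\le CD_n$, $\bar\eta\le CD_n^\theta$ and $1/T\le CD_n^{2\theta-1}$. Summing (2.4) and using Lemma 3(2) gives (2.7) with $\Delta=CD_n$. Thus
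$$\|\nabla E(w_n)\|\le C\big(D_n^\theta+D_n^{2/3}\big),$$
and (2.2) extends this to the whole cycle. Finally, (3.2) follows because $\min\{\theta,\frac23\}/\theta$ and $\min\{\theta,\frac23\}/(2\theta-1)$ both exceed $\frac23$. ∎

The same lemmas apply to irregular or constant learning rates. The resulting exponent always exceeds $2/3$, compared with $1/2$ in [10].

**Theorem 6 (General learning rates)** Let $\sigma$ be analytic, let Assumption 1 hold, and let $\theta$ be an exponent for (1.4) on $B$. There are $C,\eta^{**}>0$, independent of the initial weight, the permutations and the learning rates, with the following property. If $\sum\eta_n=\infty$ and $\eta:=\limsup\eta_n<\eta^{**}$, then
$$\limsup_{k\to\infty}\|\nabla E(\omega^k)\|\le C\eta^{\min\{1,\,2/(3\theta)\}}.$$

**Proof** Take $\bar\eta\in(\eta,\eta^{**})$. By (2.4) and Lemma 3(1), condition (2.7) holds with $\Delta=C\bar\eta^{1/\theta}$ for a fixed large $p$ and all $q$. As $n\to\infty$ we can let $T\to\infty$ in Lemma 4. Use (2.2), and then let $\bar\eta\downarrow\eta$. ∎

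For random inputs, the weights follow the gradient of a modified error function more closely than that of $E$. The critical values of this function move as the learning rate decreases. We show that the modified error is eventually confined to one thin moving interval.

**Theorem 7 (Stochastic inputs)** Let $\sigma$ be analytic, let Assumption 1 hold, and let $\eta_n$ be given by (1.3) with $\gamma<\frac12$. Let the $\pi_n$ be independent and uniformly distributed. Then for any initial weight, almost surely,
$$\max_{0\le i\le J}\|\nabla E(\omega^{nJ+i})\|=O\big(n^{-\min\{\gamma,1/3\}}\big).$$
In particular, the gradient is $O(\eta_n)$ when $\gamma\le\frac13$.

**Proof** Put
$$F_\eta=E+\eta R,\qquad \Phi_n=F_{\eta_n}(w_n),\qquad G_n=\nabla F_{\eta_n}(w_n),\qquad \Lambda=1+\max_B|R|.$$
Let $\nu=\min\{\frac32,\frac1{2\gamma}\}>1$. Put $\varepsilon(\eta)=K\eta^\nu$ and $\varepsilon_n=\varepsilon(\eta_n)$, where $K$ is fixed in Step 1. All indices below are large.

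*Step 1: a descent inequality.* By (2.1) and (2.3),
$$w_{n+1}=w_n-\eta_nG_n+\eta_n^2A_{\pi_n}(w_n)+O(\eta_n^3).$$
Define $\zeta_n=\eta_n^2G_n\cdot A_{\pi_n}(w_n)$ if $w_n\in B$, and $\zeta_n=0$ otherwise. Taylor's formula gives
$$\Phi_{n+1}\le\Phi_n-\tfrac12\eta_n\|G_n\|^2+\zeta_n+C\eta_n^4+\Lambda(\eta_n-\eta_{n+1}).\tag{3.3}$$

Since reversal changes the sign of $A_\pi$, the $\zeta_n$ are martingale differences. They satisfy $|\zeta_n|\le M\eta_n^2\|G_n\|$ for a deterministic $M>0$, and $G_n$ is determined before $\pi_n$ is drawn. Fix $l$ and put $\kappa=1/(2M^2\eta_l^3)$. By Hoeffding's lemma and $\eta_j\le\eta_l$, the sequence
$$\exp\Big(\kappa\sum_{j=l}^{n-1}\big(\zeta_j-\tfrac14\eta_j\|G_j\|^2\big)\Big),\qquad n\ge l,$$
is a nonnegative supermartingale starting at $1$. The probability that it ever exceeds $l^2$ is at most $l^{-2}$. By the Borel–Cantelli lemma, almost surely, for all large $l$ and all $n\ge l$,
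$$\sum_{j=l}^{n-1}\zeta_j\le\frac14\sum_{j=l}^{n-1}\eta_j\|G_j\|^2+\rho_l,\qquad \rho_l:=4M^2\eta_l^3\log l.\tag{3.4}$$
We fix a run on which (3.4) holds.

Call a function $\varphi(\eta)$ *admissible* if it is $\Lambda$-Lipschitz for small $\eta>0$. We have $\eta_j^4+(\eta_j-\eta_{j+1})\le C\eta_j^{1+2\nu}$. By (3.3) and (3.4), we can therefore fix $K$ so large that, for every admissible $\varphi$, the sequence $u_n=\Phi_n-\varphi(\eta_n)$ satisfies
$$u_n\le u_l-\frac14\sum_{j=l}^{n-1}\eta_j\big(\|G_j\|^2-\varepsilon_j^2\big)+\rho_l\tag{3.5}$$
for all large $l$ and all $n\ge l$. For large $j$ we also have
$$\rho_j+\eta_j\varepsilon_j^2\le\varepsilon_j/2,\qquad \varepsilon_j-\varepsilon_{j+1}\le\eta_j\varepsilon_j^2.\tag{3.6}$$
The second inequality holds because $\varepsilon_j-\varepsilon_{j+1}\le C\varepsilon_j/j$ and $j\eta_j\varepsilon_j\ge cj^{1/2-\gamma}\to\infty$.

*Step 2: the near-critical values.* Consider the compact sets
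$$S_\eta=\{F_\eta(w):\ w\in B,\ \|\nabla F_\eta(w)\|\le2\varepsilon(\eta)\}.$$
This family is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. We use definable choice, $C^1$ cell decomposition and the monotonicity theorem [15]. In particular, a definable function of $\eta$ is $C^1$ and of constant sign for small $\eta>0$, and both it and its derivative have limits in $[-\infty,\infty]$ as $\eta\to0$.

For each $v\in S_\eta$, choose definably a point $w(\eta,v)$ as in the definition of $S_\eta$, with $F_\eta(w(\eta,v))=v$. Cell decomposition splits $S_\eta$ into a number of points and open intervals that is bounded independently of $\eta$, such that on each interval $v\mapsto w(\eta,v)$ is $C^1$ with monotone coordinates. There
$$1=\nabla F_\eta\cdot\partial_vw\le2\varepsilon(\eta)\|\partial_vw\|.$$
Integration shows that each interval has length at most $2N\operatorname{diam}(B)\,\varepsilon(\eta)$.

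Merge neighboring components of $S_\eta$ whose distance is less than $2\varepsilon(\eta)$. For small $\eta$, this covers $S_\eta$ by a fixed number of intervals $[\varphi_-(\eta),\varphi_+(\eta)]$, which we call *bands*. They have length $O(\varepsilon(\eta))$ and are at least $2\varepsilon(\eta)$ apart. Their endpoints are definable and belong to $S_\eta$.

Each endpoint $\varphi_\pm(\eta)$ equals $F_\eta(w)$ at a point $w\in B$ with $\|\nabla E(w)\|=O(\eta)$. Since (1.4) holds on $B$,
$$\operatorname{dist}(\varphi_\pm(\eta),V)\le(\Lambda-1)\eta+O(\eta^{1/\theta}).$$
So $\varphi_\pm$ tends to a point of $V$, and l'Hôpital's rule gives $|\lim_{\eta\to0}\varphi_\pm'(\eta)|\le\Lambda-1$. Since $\varepsilon'(\eta)\to0$, the functions $\varphi_+$, $\varphi_++\varepsilon$ and $\varphi_--\varepsilon$ are admissible.

*Step 3: some band is visited infinitely often.* Suppose not. Then $\|G_j\|>2\varepsilon_j$ for all large $j$. Take $\varphi(\eta)=E^*+\Lambda\eta$. Since $\gamma<\frac12$, we have $D_l=o(\eta_l)$. Lemma 3(2) therefore gives $u_l\le-\eta_l/2$ for large $l$, and $u_n\to0$. Letting $n\to\infty$ in (3.5) yields $0\le-\eta_l/2+\rho_l$, which is false for large $l$.

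We can thus fix a band with $\Phi_n\in[\varphi_-(\eta_n),\varphi_+(\eta_n)]$ infinitely often.

*Step 4: the values stay near this band.* Let $\varphi$ be $\varphi_++\varepsilon$ or $\varphi_--\varepsilon$. Then $|u_j|<\varepsilon_j$ implies $\Phi_j\notin S_{\eta_j}$, and hence $\|G_j\|>2\varepsilon_j$. We claim that if $u_j\le0$ at some large index, then $u_n\le\varepsilon_n/2$ at all later indices.

Otherwise, let $n$ be the first violation, and let $l<n$ be the last index with $u_l\le0$. For $l<j<n$ we have $0<u_j\le\varepsilon_j/2$, so $\|G_j\|>2\varepsilon_j$. By (3.5) and (3.6),
$$u_n\le\rho_l+\eta_l\varepsilon_l^2-\frac34\sum_{j=l}^{n-1}\eta_j\varepsilon_j^2\le\frac{\varepsilon_l}2-\frac12\sum_{j=l}^{n-1}(\varepsilon_j-\varepsilon_{j+1})=\frac{\varepsilon_n}2.$$
This contradiction proves the claim.

For $\varphi=\varphi_++\varepsilon$, the claim gives $\Phi_n\le\varphi_+(\eta_n)+2\varepsilon_n$ for large $n$. For $\varphi=\varphi_--\varepsilon$, it gives $\Phi_n>\varphi_-(\eta_n)-\varepsilon_n$ for large $n$, since otherwise the band would never be visited again. Consequently
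$$\Phi_n-\varphi_+(\eta_n)=O(\varepsilon_n).\tag{3.7}$$

*Step 5: conclusion.* We have $\|\nabla E(w_j)\|^2\le2\|G_j\|^2+C\eta_j^2$, and $\varepsilon_j\le\eta_j$ for large $j$. Hence (3.7) and (3.5) with $\varphi=\varphi_+$ give (2.7) for $p=\lceil n/2\rceil$, $q=2n$, $\bar\eta=\eta_p$ and $\Delta=C\varepsilon_n$. We can take $T=cn^{1-\gamma}$, so that $T\varepsilon_n\to\infty$. Lemma 4 now gives
$$\|\nabla E(w_n)\|=O\big(\eta_n+\varepsilon_n^{2/3}\big)=O\big(n^{-\min\{\gamma,1/3\}}\big),$$
and (2.2) completes the proof. ∎

**Remark** The form (1.1) was used only to obtain bounded weights. On runs with bounded weights, Theorem 5 therefore holds for any finite sum of $C^3$ functions satisfying (1.4). Theorems 6 and 7 hold on such runs for any finite sum of analytic functions, which includes networks of any depth with analytic transfer functions. The constants of Theorem 6 then depend on a ball containing the weights, and the proof of Theorem 7 is applied to each ball of integer radius.

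## 4 Examples

Since the claims are asymptotic, we test them with exact constructions in place of numerical experiments.

First, the bound $O(\eta_n)$ of Theorem 7 cannot be improved. Take the logistic function, $N=1$, $\xi^1=\xi^2=1$, $O^1=0$ and $O^2=1$. Then $E=(\sigma(\omega)-\frac12)^2+\frac14+\lambda\omega^2$, so $|E'(\omega)|\ge2\lambda|\omega|$, and Theorem 5 gives $\omega^k\to0$. Since $|E_i'(0)|=\frac18$, every step of cycle $n$ has length $(\frac18+o(1))\eta_n$. Thus $|E'|\ge c\eta_n$ at one of its two ends.

To show that Theorem 5 is optimal, we use the input order to steer the weights.

**Lemma 8** Let $\eta_n$ be given by (1.3), with $\eta_n\lambda\|\xi^i\|^2\ne1$ for all $n,i$. Suppose that $\nabla E(\omega^*)=0$ and that the vectors $(H_jg_i-H_ig_j)(\omega^*)$ span $\mathbb R^N$. Then there is an integer $m\ge1$ with the following property. Repeat every example $m$ times, so that the error function becomes $mE$. If $z_n\to\omega^*$ and
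$$\|z_{n+1}-z_n+m\eta_n\nabla E(z_n)\|\le\eta_n^2\quad\text{for large }n,\tag{4.1}$$
then some initial weight and some permutations of the enlarged training set give $w_n=z_n+O(\eta_n^2)$.

**Proof** Exchanging two neighbors $i,j$ in $\pi$ changes $A_\pi$ by $\pm(H_jg_i-H_ig_j)$. So the set $\{A_\pi(\omega^*)\}$ spans $\mathbb R^N$, and it is symmetric about $0$.

Present the $m$ copies of each example consecutively, with the blocks in the order $\pi$. Since $\sum_ig_i(\omega^*)=0$, the second-order coefficient in (2.3) at $\omega^*$ is then
$$\hat b_\pi=m^2A_\pi(\omega^*)-\frac m2\sum_i(H_ig_i)(\omega^*).$$
Fix $m$ so large that $\min_\pi v\cdot\hat b_\pi\le-3\|v\|$ for every $v$. Put $K=(2+\max_\pi\|\hat b_\pi\|)^2$.

Every step of (1.2) is a surjective map. Indeed, on each line parallel to $\xi^i$ it is an affine map of nonzero slope plus a bounded continuous function. So we can arrange $w_{n_0}=z_{n_0}$ for any large $n_0$.

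For $n\ge n_0$ put $v_n=(w_n-z_n)/\eta_n^2$, and choose $\pi$ with $v_n\cdot\hat b_\pi\le-3\|v_n\|$. If $\|v_n\|\le K$ and $n_0$ is large, then (2.3) and (4.1) give
$$(\eta_{n+1}/\eta_n)^2v_{n+1}=v_n+\hat b_\pi+r_n,\qquad \|r_n\|\le2.$$
The squared norm of the right side is at most $\|v_n\|^2-2\|v_n\|+K\le K^2-K$. Since $\eta_{n+1}/\eta_n\to1$, we get $\|v_{n+1}\|\le K$, and the lemma follows by induction. ∎

Put $\gamma_\theta=\theta/(3\theta-1)$. This is the value of $\gamma$ at which the two exponents in $D_n$ agree. It decreases to $\frac12$ as $\theta\to1$.

**Theorem 9 (Optimality)** Let $N=2$, and fix $\lambda>0$ and the rates (1.3). Consider the following two cases.

(1) $\theta=1-\frac1{3d}$ for an integer $d\ge1$, and $\gamma<\gamma_\theta$. Here $\sigma$ is the logistic function.

(2) $\frac23<\theta<1$ and $\gamma_\theta\le\gamma\le1$. Here $\sigma$ is a suitable increasing $C^3$ function, equal to the logistic function outside a bounded interval.

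In each case there are examples, an initial weight and permutations such that Assumptions 1 and 2 hold with this $\theta$, and
$$\limsup_{n\to\infty}D_n^{-2/3}\|\nabla E(w_n)\|>0.$$
Consequently, under these assumptions the exponents in (3.2) cannot be increased for any $\gamma\in(0,1]$. For $\gamma\le\frac12$ they cannot be increased even for the logistic function.

**Proof** Take $\omega^*=(1,1)$ and write $\omega=\omega^*+(x,y)$. In each case we construct examples satisfying the hypotheses of Lemma 8, such that (1.4) holds near $\omega^*$ with $V=\{E(\omega^*)\}$. We then construct $z_n\to\omega^*$ satisfying (4.1), with $\|\nabla E(z_n)\|\ge cD_n^{2/3}$ infinitely often. This suffices, since $\eta_n^2=o(D_n^{2/3})$. All inputs are chosen off the countably many circles $\eta_n\lambda\|\xi\|^2=1$.

*Case (1): the examples.* Let $h(t)=\frac12\sigma(t)^2+\frac\lambda2t^2$. For two examples with the same input $\xi$ and targets $0$ and $1$,
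$$(H_2g_1-H_1g_2)(\omega^*)=\pm\|\xi\|^2\,(h''\sigma'-h'\sigma'')(\omega^*\cdot\xi)\,\xi.$$
This is nonzero for almost every $\xi$, because $h'/\sigma'=\sigma+\lambda t/\sigma'$ is analytic and nonconstant. Two such pairs with independent inputs give the spanning condition.

Next, the Taylor polynomials of degree $3d$ at $\omega^*$ of the functions $\omega\mapsto\sigma(\omega\cdot\xi)$ span all polynomials of degree at most $3d$. Otherwise a nonzero linear functional annihilates them, which means
$$\sum_{j=0}^lQ_j(\xi)\,\sigma^{(j)}(\omega^*\cdot\xi)\equiv0$$
for homogeneous polynomials $Q_j$ of degree $j$ with $Q_l\ne0$. Choose $e$ with $\omega^*\cdot e=1$ and $Q_l(e)\ne0$. Then $\sum_jQ_j(e)t^j\sigma^{(j)}(t)\equiv0$. This is impossible, since at $t=\mathrm i\pi$ only the last term has a pole of order $l+1$.

Add finitely many inputs whose Taylor polynomials span. Up to a constant, their targets enter $E$ through $-\sum O^i\sigma(\omega\cdot\xi^i)$. We can therefore choose these targets so that
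$$E=\text{const}+P(x,y)+O\big(\|(x,y)\|^{3d+1}\big),\qquad P=\tfrac13y^3-x^{2d}y.\tag{4.2}$$

Here $\nabla P=(-2d\,x^{2d-1}y,\ y^2-x^{2d})$. Let $\varrho=\max\{|x|,|y|^{1/d}\}\le1$. Then $|P|\le C\varrho^{3d}$ and $\|\nabla P\|\ge c\varrho^{3d-1}$. For the latter, use the first component when $\frac12|x|^d\le|y|\le2|x|^d$, and the second otherwise. The remainder in (4.2) has gradient $O(\varrho^{3d})$, so (1.4) holds near $\omega^*$ with $\theta=1-\frac1{3d}$.

*Case (1): the sequence.* Let $m$ be given by Lemma 8 and put $h_n=m\eta_n$. For large $l$, we define an excursion from $(0,0)$ to $(0,0)$ during $l\le n\le2l$. Put $\epsilon=c_1\eta_{2l}$ with $c_1$ small, and $s=\epsilon^{1/(3d-1)}$. The excursion has three phases.

1. Climb the ridge $y=-x^d$ by $x_{n+1}=\min\{s,\ x_n+h_n\epsilon\}$, until $x=s$.
2. Keep $x=s$ and fall into the valley by $y_{n+1}=\min\{s^d,\ y_n+h_n(s^{2d}-y_n^2+\epsilon)\}$, until $y=s^d$.
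3. Return along $y=x^d$ by $x_{n+1}=\max\{0,\ x_n-h_n\epsilon\}$, and then rest at the origin.

The three phases are over once $\epsilon\sum h_n$ exceeds $2s+2s^d+3\epsilon h_l$. Now $\epsilon\sum_{l\le n<2l}h_n$ is of order $l^{1-2\gamma}$, while $s$ is of order $l^{-\gamma/(3d-1)}$. The condition $\gamma<\gamma_\theta=\frac{3d-1}{6d-3}$ says that the first quantity dominates, so the excursion ends in time. Joining the excursions for $l,2l,4l,\dots$ defines $z_n=\omega^*+(x_n,y_n)\to\omega^*$.

In phases 1 and 3, $\|\nabla P\|\le2d\epsilon$ and the steps have length $O(h_n\epsilon)$. In phase 2, $|\partial_xP|\le2d\epsilon$. Moreover $y_{n+1}-y_n+h_n\partial_yP\in[0,h_n\epsilon]$ there, because $2h_ns^d\le1$. Throughout, $\nabla E-\nabla P=O(s^{3d})=o(\epsilon)$. So the left side of (4.1) is at most $Ch_n\epsilon$, and (4.1) holds if $c_1$ is small.

The steps of phase 2 are shorter than $s^d$, so one of its points has $|y_n|\le s^d/2$. At that point
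$$\|\nabla E(z_n)\|\ge\tfrac12s^{2d}\ge c\,\eta_n^{2/(3\theta)}\ge cD_n^{2/3}.$$

*Case (2): a gradient trajectory.* Put $p=1/(1-\theta)>3$, $q=1/(p-2)$ and $\mu=pq/3$, so that $q<\mu<1$. For a small $\delta\in(0,1)$, let
$$T_j=4^j,\qquad s_j=\delta T_j^{-\mu},\qquad Y_j(t)=s_j\tanh\big(s_j(t-T_j)\big).$$
Thus $Y_j'+Y_j^2=s_j^2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Define
$$x(t)=t^{-q},\qquad y(t)=\chi(t/T_j)Y_j(t)+\big(1-\chi(t/T_j)\big)Y_{j+1}(t)\quad\text{for }T_j\le t\le T_{j+1}.$$
Then $y$ is smooth, $y=Y_j$ on $[\frac34T_j,2T_j]$, and $|y|\le C\delta t^{-\mu}=o(x)$.

Outside the intervals $[0.9T_j,1.1T_j]$, the exponential decay of the derivatives of $\tanh$ gives
$$|y^{(r)}(t)|\le C\delta t^{-\mu-r},\qquad 0\le r\le3.\tag{4.3}$$
Here and in (4.4) and (4.5), $C$ is independent of $\delta$. The function $\alpha=y'+y^2$ equals $s_j^2$ on $[\frac34T_j,2T_j]$. Since $\mu<1$, it follows that $|\alpha^{(r)}(t)|\le C\delta t^{-2\mu-r}$ for $r\le2$ and all large $t$.

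Multiply $y$ by rescaled copies of a fixed smooth cutoff, to obtain a function $\tilde y$ that vanishes on each $[0.9T_j,1.1T_j]$ and equals $y$ outside the intervals $[0.8T_j,1.2T_j]$. Then $\tilde y$ satisfies (4.3) for all large $t$. Since $\mu>q$, the function $u=x+\tilde y$ has $u^{(r)}=(1+o(1))x^{(r)}$ for $r\le2$. In particular, it is eventually strictly decreasing.

We can therefore define functions $a$ and $\psi$ near $0$ by
$$a(u(t))=\alpha(t),\qquad \psi(x(t))=\alpha(t)-x'(t),$$
together with $a(v)=0$ and $\psi(v)=q|v|^{p-1}$ for $v\le0$. The chain rule gives
$$|a^{(r)}(v)|\le C\delta|v|^{2p/3-r},\qquad 0\le r\le2.\tag{4.4}$$
Since $-x'=qx^{p-1}$, the function $\psi(v)-q|v|^{p-1}$ obeys the same bounds. As $p>3$, both $a$ and $\psi$ are $C^2$. From $\alpha=a(x+\tilde y)$ and $|\tilde y|\le C\delta x^{p/3}$ we also obtain
$$\big|\psi(v)-a(v)-q|v|^{p-1}\big|\le C\delta|v|^{p-1}.\tag{4.5}$$

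Define the $C^3$ function
$$P(x,y)=\int_0^x\psi+\frac{y^3}3-\int_0^{x+y}a.$$
For all large $t$ we have $a(x(t)+y(t))=\alpha(t)$. This is clear where $y=\tilde y$. On $[0.8T_j,1.2T_j]$ it holds because $y=o(x)$ places $x(t)+y(t)$ in $u([\frac34T_j,2T_j])$, where $a=s_j^2$. It follows that
$$(x',y')=-\nabla P(x,y)\quad\text{for large }t.\tag{4.6}$$

We check (1.4) for $P$ near the origin, with $\delta$ small. By (4.4) and (4.5), $|P|\le C\max\{|x|^p,|y|^3\}$. If $|y|\le|x|^{p/3}$, then
$$\partial_xP=\psi(x)-a(x+y)\ge(q-C\delta)|x|^{p-1}.$$
If $|y|\ge|x|^{p/3}$, then
$$\partial_yP=y^2-a(x+y)\ge(1-C\delta)y^2.$$
Since $p\theta=p-1$ and $3\theta>2$, we get $|P|^\theta\le C\|\nabla P\|$.

*Case (2): the examples and the sequence.* The function $P$ is a sum of three functions of one variable, in the directions $(1,0)$, $(0,1)$ and $(1,1)$. In each of the two coordinate directions, add the three functions $v$, $v^2/2$ and $-v-v^2/2$, whose sum is zero. This writes
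$$P=\sum_{i=1}^9P_i\big(e^i\cdot(\omega-\omega^*)\big),\qquad P_i\in C^3,\quad P_i(0)=0.$$

Take $O^i=1$ and $\xi^i=c_ie^i$. Choose the $c_i>0$ so that the numbers $\tau_i=\omega^*\cdot\xi^i$ are distinct and $\lambda\tau_i>P_i'(0)/c_i$. Choose $\sigma_i\in(0,1)$ increasing with $\tau_i$, and near $\tau_i$ put
$$\sigma(\tau)=1-\Big((1-\sigma_i)^2+2P_i\big((\tau-\tau_i)/c_i\big)-\lambda(\tau^2-\tau_i^2)\Big)^{1/2}.$$
Then $\sigma(\tau_i)=\sigma_i$ and $\sigma'(\tau_i)>0$. So these germs extend to an increasing $C^3$ function equal to the logistic function outside a bounded interval, and Assumption 1 holds.

Near $\omega^*$, each $E_i$ equals the $i$-th term of $P$ up to a constant. The examples corresponding to $v$ and $v^2/2$ in a coordinate direction $e$ have $(H_jg_i-H_ig_j)(\omega^*)=\pm e$. Hence Lemma 8 applies.

Put $t_n=m\sum_{l<n}\eta_l$ and $z_n=\omega^*+(x(t_n),y(t_n))$. By (4.6), the second derivative of the trajectory is $\nabla^2P\,\nabla P$, which tends to zero. So (4.1) holds. For each large $j$ there is $n$ with $|t_n-T_j|\le1$, and then
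$$\|\nabla E(z_n)\|\ge Y_j'(t_n)\ge\tfrac12s_j^2\ge c\,t_n^{-2\mu}\ge cD_n^{2/3}.$$
The last step uses $2\mu=\frac2{3(2\theta-1)}$ and $\gamma\ge\gamma_\theta$.

Finally, let $\theta\to1$, in case (1) if $\gamma\le\frac12$ and in case (2) if $\gamma>\frac12$. The exponent of $D_n^{2/3}$ tends to the exponent in (3.2), which proves the last assertions. ∎

For $\gamma<\frac12$ and large $d$, Theorems 7 and 9 show that on one and the same logistic network, a random order converges faster than the worst order by a power of $n$.

Two questions are not settled here. We do not know whether (3.2) is optimal among analytic sigmoids when $\gamma>\frac12$, or whether Theorem 7 is optimal when $\frac13<\gamma<\frac12$.
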